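# Optimal Bounds for Replicable Agnostic Learning at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm is replicable if two runs on independent samples, with the same internal randomness, are likely to return the same hypothesis. The Littlestone dimension decides which classes can be learned in this way, but the number of samples needed in the agnostic model has remained open. We determine this number at high accuracy, up to universal constants. For every replicably learnable class of VC dimension $d$, learning $\rho$-replicably with excess error $\alpha$ and confidence $1-\beta$ takes $\Theta\big((d^2/\rho^2+\log(1/\beta))/\alpha^2\big)$ samples once $\alpha$ is small enough. All other features of the class affect only an additive term that is nearly linear in $1/\alpha$.

## 1 Introduction

Replicability (Impagliazzo et al., 2022; Ghazi et al., 2021) formalizes the requirement that a statistical finding should survive a repetition of the experiment. An algorithm is $\rho$-replicable if rerunning it on fresh data, with the same random seed, changes its output with probability at most $\rho$.

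This requirement changes what can be learned. A class is replicably PAC learnable exactly when its Littlestone dimension $L$ is finite (Ghazi et al., 2021; Alon et al., 2022; Bun et al., 2023; Kalavasis et al., 2023). In particular, no function of the VC dimension $d$ alone bounds the sample complexity, even at constant accuracy.

In the agnostic model, the labels are arbitrary and the learner must come within $\alpha$ of the best concept in a class $\mathcal C$. Without replicability, this takes $\Theta((d+\log(1/\beta))/\alpha^2)$ samples. With replicability, $\widetilde\Omega(d^2/(\rho^2\alpha^2))$ samples are necessary (Bun et al., 2023; Hopkins et al., 2025a,b).

The known learners do not meet this lower bound. In place of $d^2$, they pay $\log^2|\mathcal C|$, or a polynomial in $L$, or $d^3$ times logarithms that grow with the class and with $1/\alpha$. Hopkins et al. (2025a) obtain the quadratic rate, up to logarithms, in a relaxed model where the two runs share unlabeled data. For the standard model, the following question remains:

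> *What is the sample complexity of replicable agnostic learning, and which parameter of the class governs it?*

### 1.1 Our Results

We answer this question at high accuracy. Let $m=m(\mathcal C)$ be the sample complexity of replicable *realizable* learning with constant parameters (Definition 2.3). It is finite for every replicably learnable class, and it is at most polynomial in $L$.

**Finite Classes.** Every finite class has a proper replicable agnostic learner that uses
$$O\left(\frac{d^2}{\rho^2\alpha^2}+\frac{\log(1/\beta)}{\alpha^2}\right)+\widetilde O\left(\frac{\log^2|\mathcal C|}{\rho^2\alpha}\right)$$
samples. The size of the class is thus paid for only at the realizable rate $1/\alpha$.

**General Classes.** For an arbitrary class, the same bound holds with last term $\widetilde O(d^2m/(\rho^2\alpha))$. The algorithm uses a realizable learner as a black box.

**Lower Bound.** Every class requires $\Omega((d^2/\rho^2+\log(1/\beta))/\alpha^2)$ samples, with no logarithmic loss.

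The upper and lower bounds agree up to a universal constant as soon as $\alpha\le 1/\widetilde O(m)$. So the Littlestone dimension controls where the high-accuracy regime begins, and the VC dimension alone determines the cost within it. We do not claim that the lower-order terms are optimal, and our learners are not computationally efficient. Table 1 compares the bounds.

**Table 1.** Sample complexity at constant confidence.

| Class | Lower bound | Previous upper bound (Bun et al., 2023) | Our upper bound |
|---|---|---|---|
| Finite | $\Omega\big(\frac{d^2}{\rho^2\alpha^2}\big)$ (Lemma 5.1) | $\widetilde O\big(\frac{\log^2\lvert\mathcal C\rvert}{\rho^2\alpha^2}\big)$ | $O\big(\frac{d^2}{\rho^2\alpha^2}\big)+\widetilde O\big(\frac{\log^2\lvert\mathcal C\rvert}{\rho^2\alpha}\big)$ (Theorem 3.6) |
| Arbitrary | $\Omega\big(\frac{d^2}{\rho^2\alpha^2}\big)$ (Lemma 5.1) | leading term $\widetilde O\big(\frac{d^3}{\rho^2\alpha^2}\big)$ (see Section 4) | $O\big(\frac{d^2}{\rho^2\alpha^2}\big)+\widetilde O\big(\frac{d^2m}{\rho^2\alpha}\big)$ (Theorem 4.2) |

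### 1.2 Technical Overview

**Finite Classes.** The standard learner applies correlated sampling to the exponential mechanism. Among $e^K$ candidates, accuracy requires inverse temperature $K/\alpha$. Empirical errors fluctuate by $1/\sqrt n$, so replicability requires $n\approx K^2/(\rho^2\alpha^2)$.

A cover of $\mathcal C$ would reduce $K$ to $d\log(1/\alpha)$, but two runs would construct different covers. We instead divide the weight of each candidate by a smoothed count of its neighbors. The resulting weights behave like the counting measure on a cover, and they change little when the sample is redrawn.

To remove the factor $\log(1/\alpha)$, we select a sequence of hypotheses at finer and finer scales. A candidate $h$ is scored through $\min_{c\in\mathcal C}\{\mathrm{err}(c)+\mu\,\mathrm{dis}(c,h)\}$, where the slope $\mu$ rises from about $\alpha$ to $1$. Later stages have more entropy. However, their candidates are close to the previous choice, so their scores have much smaller variance. The costs of the stages form a convergent series plus a lower-order term.

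**General Classes.** The algorithm does not need a fixed set of candidates. It suffices to generate short random lists in which a good approximation of each concept appears frequently. We obtain such lists by boosting the realizable learner on every labeling of an unlabeled sample.

**Lower Bound.** We place independent label biases on $d$ shattered points. A replicable learner divides most of the cube of biases into regions of exponentially small volume. Isoperimetry forces these regions to have large boundary, and two runs are likely to disagree near that boundary.

### 1.3 Related Work

Bun et al. (2023) is the closest earlier work. It gives the finite-class learner and a realizable-to-agnostic reduction based on frequent elements of random lists. We use that viewpoint, along with the enumeration of labelings of Hopkins et al. (2022).

For realizable learning of finite classes, Larsen et al. (2026) proved a lower bound superlinear in $\log|\mathcal C|$, and Zhang (2026a) showed that the worst-case dependence is quadratic. The latter work combines smooth weights with a hard cutoff, as we do. Larsen et al. (2025) studied replicable boosting. Banihashem et al. (2026) showed that higher confidence costs only an additive term, which is the purpose of our final validation step. Weaker notions of replicability are treated by Hopkins et al. (2025a) and Zhang (2026b).

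Replicable learners can also be derived from private ones, whose sample complexity is now nearly linear in $L$ (Moran and Yan, 2026). This route does not give our bound. The conversion takes privacy parameter $\varepsilon\approx\rho/\sqrt n$, so a privacy cost of $P/(\alpha\varepsilon)$ becomes a leading term $P^2/(\rho^2\alpha^2)$.

Our score with slope $\mu=1$ is the surrogate error that Li et al. (2024) introduced for private agnostic learning. Running exponential weights at many scales is a form of chaining (Cesa-Bianchi and Lugosi, 1999). The connection between replicability and isoperimetry is due to Hopkins et al. (2024).

## 2 Preliminaries

**Notation.** The domain $\mathcal X$ is countable, and $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ has VC dimension $1\le d<\infty$. We take $\alpha,\beta,\rho\in(0,1/2)$. Constants in $O,\Omega,\Theta$ are universal. A tilde hides factors polylogarithmic in $1/\alpha$, $1/\rho$ and the class parameter ($m$ or $\log|\mathcal C|$). We write $\operatorname{clip}(u)=\min\{1,\max\{0,u\}\}$.

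**Definition 2.1 (Replicability).** An algorithm $\mathsf A$ is $\rho$-replicable if, for every distribution $\mathcal D$,
$$\Pr_{S,S'\sim\mathcal D^n,\ r}[\mathsf A(S;r)\ne\mathsf A(S';r)]\le\rho,$$
where the samples $S,S'$ and the random seed $r$ are independent.

### 2.1 Learning

For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, let $\mathrm{err}_{\mathcal D}(h)=\Pr[h(x)\ne y]$ and $\mathrm{dis}_{\mathcal D}(g,h)=\Pr[g(x)\ne h(x)]$. Their empirical versions on a sample $S$ are $\mathrm{err}_S$ and $\mathrm{dis}_S$. Put $\mathrm{opt}_{\mathcal D}=\inf_{c\in\mathcal C}\mathrm{err}_{\mathcal D}(c)$ and $\mathrm{opt}_S=\min_{c\in\mathcal C}\mathrm{err}_S(c)$.

**Definition 2.2 (Agnostic Learning).** An $(\alpha,\beta)$-agnostic learner outputs, for every $\mathcal D$, a hypothesis of error at most $\mathrm{opt}_{\mathcal D}+\alpha$ with probability at least $1-\beta$.

**Definition 2.3.** Let $m(\mathcal C)$ be the least sample size of an algorithm with the following property. On every distribution labeled by a concept in $\mathcal C$, it is $1/8$-replicable, and it has error at most $1/4$ with probability at least $7/8$.

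The usual VC lower bound gives $d=O(m)$.

### 2.2 Tools from Replicability

**Lemma 2.4 (Correlated Sampling; see Angel and Spinka, 2019).** For every countable set, there is a procedure that takes a distribution $P$ on the set and a random seed, and returns a sample from $P$. With a common seed, its outputs on $P$ and $P'$ differ with probability at most $2d_{TV}(P,P')$.

We truncate the weights of the exponential mechanism (McSherry and Talwar, 2007) by using
$$\psi_\lambda(u)=e^{-\lambda\operatorname{clip}(u)}-e^{-\lambda}.$$
This function is nonincreasing and vanishes for $u\ge1$.

## 3 Learning from Lists

This section presents the main algorithm. Its candidates come from the following object.

**Definition 3.1 (List Sampler).** An $(N,M,\gamma,\delta)$-list sampler takes a seed, a block of $N$ unlabeled examples and auxiliary coins. It returns a set of at most $M$ hypotheses, all from a countable set determined by the seed. Given $\mathcal D$ and the seed, let $p(h)$ be the probability that $h$ is returned. For every $\mathcal D$, with probability at least $1-\delta$ over the seed:

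1. every $c\in\mathcal C$ has $\mathrm{dis}_{\mathcal D}(c,h)\le\gamma$ for some $h$ with $p(h)\ge1/2$;
2. every $h$ with $p(h)\ge1/8$ has $\mathrm{dis}_{\mathcal D}(c,h)\le\gamma$ for some $c\in\mathcal C$.

A finite class has a sampler with $N=0$ and $M=|\mathcal C|$ for all $\gamma$ and $\delta$: return $\mathcal C$ itself.

Let $K=d+\ln(8M)$. Let $J$ be the least positive integer with $2^{2^J}\ge K/\alpha$, and put $\ell=2^J\le2\log_2(K/\alpha)$. Throughout this section we assume an $(N,M,\gamma,\rho)$-list sampler with
$$\gamma=\frac{\alpha d}{144\,\ell^2K}.\tag{1}$$
Set $r_0=1$ and $\mu_0=0$. For $j\ge1$, define the radius, slope, error budget and resolution of stage $j$ by
$$r_j=\max\{2^{-2^j},\alpha\},\qquad \mu_j=\alpha/r_j,\qquad a_j=\alpha2^{-j},\qquad b_j=r_j2^{-j-2}.$$
The slopes are nondecreasing, $\mu_J=1$, and $b_{j+1}\le b_j/2$. Let $K_j=12d\,2^j$ for $1\le j\le J$, and let $K_{J+1}=K$. These numbers sum to at most $K_*=25\ell K$.

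For a labeled sample $S$, define
$$Q_j(h)=\min_{c\in\mathcal C}\{\mathrm{err}_S(c)+\mu_j\mathrm{dis}_S(c,h)\},$$
$$q_j(g,h)=\mu_{j-1}\mathrm{dis}_S(g,h)+Q_j(h)-Q_{j-1}(g).$$
If $Q_j(h)\le\mathrm{opt}_S+\alpha$, then a nearly optimal concept lies within $r_j$ of $h$. The score $q_j(g,h)$ is the cost of moving from $g$ to $h$ at stage $j$.

**Algorithm 1.** For a sufficiently large universal constant $C_0$, let
$$k=\left\lceil\frac{C_0\ell^6K^2}{\rho^2}\right\rceil,\qquad n=\left\lceil C_0\left(\frac{d^2}{\rho^2\alpha^2}+\frac{\ell^7K^2}{\rho^2\alpha}\right)\right\rceil.$$

1. Run the sampler $k$ times with one seed and with independent blocks and coins. Let $\hat p(h)$ be the fraction of lists containing $h$. Set $w_{J+1}(h)=2\psi_{7K_*}(3-8\hat p(h))$.
2. Draw $S\sim\mathcal D^n$. For $j=J,\dots,1$, set
$$\kappa_j(g,h)=e^{-2K_{j+1}\operatorname{clip}(\mathrm{dis}_S(g,h)/b_j)},$$
$$Z_j(g)=e^{-K_{j+1}}+\sum_h\kappa_j(g,h)w_{j+1}(h),\qquad w_j(g)=\frac{3w_{j+1}(g)}{Z_j(g)}.$$
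3. Consider the Markov chain $h_0,\dots,h_J$ that starts at a fixed $h_0\in\mathcal C$ and has transitions
$$\pi_j(h\mid g)\ \propto\ w_j(h)\,\psi_{4K_j}\big(q_j(g,h)/a_j\big).\tag{2}$$
If all these weights vanish, the chain stays at $g$. Let $P$ be the law of $h_J$.
4. Output a correlated sample from $P$.

For the analysis, fix $\mathcal D$ and a seed that satisfies both conditions of Definition 3.1. Let $\mathcal H=\{h:p(h)\ge1/8\}$. This set does not depend on the data. Since $\sum_hp(h)\le M$, it has at most $8M$ elements. Let $E$ be the event that all of the following hold.

- **(E1)** $\hat p(h)\le1/4$ for all $h\notin\mathcal H$, and $\hat p(h)\ge3/8$ whenever $p(h)\ge1/2$.
- **(E2)** $\mathrm{dis}_S\le2\,\mathrm{dis}_{\mathcal D}+\gamma$ and $\mathrm{dis}_{\mathcal D}\le2\,\mathrm{dis}_S+\gamma$ on all pairs from $\mathcal C\cup\mathcal H$.
- **(E3)** $|\mathrm{err}_S(c)-\mathrm{err}_{\mathcal D}(c)|\le\alpha$ for all $c\in\mathcal C$.

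**Lemma 3.2.** We have $\Pr[E]\ge1-3\rho$. Moreover, (E2) fails with probability at most $\gamma$.

The weights $w_j$ act as a cover at resolution $b_j$. For $j\le J$, the bound on their total mass does not involve $M$.

**Lemma 3.3.** On $E$, for all $1\le j\le J+1$ and $c\in\mathcal C$,
$$\sum_hw_j(h)\le e^{K_j}\qquad\text{and}\qquad\sum_{h:\ \mathrm{dis}_S(c,h)\le b_j}w_j(h)\ge1.$$

As a result, each stage has a good move available, and the cutoff in (2) excludes bad moves.

**Lemma 3.4.** On $E$, the weights in (2) sum to at least $2e^{-3K_j}$. Every state $g$ reachable at time $j-1$ satisfies
$$Q_{j-1}(g)\le\mathrm{opt}_S+\alpha-2a_j.\tag{3}$$
Every hypothesis in the support of $P$ has error at most $\mathrm{opt}_{\mathcal D}+6\alpha$.

It remains to show that $P$ hardly depends on the data. Stage $j$ has inverse temperature $O(d4^j/\alpha)$, and its relevant scores fluctuate by $O(\sqrt{r_{j-1}/n})$. The decay of the radii outweighs the factor $4^j$.

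**Lemma 3.5.** There is a distribution $\bar P$, depending only on $\mathcal D$ and the sampler's seed, such that $\mathbb E\,d_{TV}(P,\bar P)\le4\rho$.

Correlated sampling and a validation step now give the result.

**Theorem 3.6.** Suppose $\mathcal C$ has an $(N,M,\gamma,\rho)$-list sampler with $\gamma$ as in (1). Then it has an $O(\rho)$-replicable $(10\alpha,\beta)$-agnostic learner with sample complexity
$$O\left(\frac{d^2}{\rho^2\alpha^2}+\frac{\log(1/\beta)}{\alpha^2}+\frac{\ell^7K^2}{\rho^2}\left(N+\frac1\alpha\right)\right).$$
In particular, every finite class has a proper $\rho$-replicable $(\alpha,\beta)$-agnostic learner with sample complexity
$$O\left(\frac{d^2}{\rho^2\alpha^2}+\frac{\log(1/\beta)}{\alpha^2}\right)+\widetilde O\left(\frac{\log^2|\mathcal C|}{\rho^2\alpha}\right).$$

## 4 General Concept Classes

This section extends the bound to every replicably learnable class.

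The reduction of Bun et al. (2023) runs a realizable learner on all labelings of a block. It prunes the resulting list with labeled data, and then selects a hypothesis that appears in many pruned lists. By our accounting, it needs $\widetilde O(d^2/\rho^2)$ lists with $\widetilde O(d/\alpha^2)$ labeled examples each. This is the cubic term in Table 1.

Theorem 3.6 uses one labeled sample for all the lists. So we only need to generate lists at a cost nearly linear in $1/\gamma$. We do so with boosting by majority (Freund, 1995). The booster's decisions need not be replicable, because a list can contain the outcome of every sequence of decisions.

**Lemma 4.1.** Let $m=m(\mathcal C)<\infty$, let $\gamma,\delta\in(0,1/2)$, and put $z=\ln(m/(\gamma\delta))$. Then $\mathcal C$ has an $(N,M,\gamma,\delta)$-list sampler with $N=O(mz^3/\gamma)$ and $\ln M=O(dz^2)$.

For this sampler, $K/d$ is polylogarithmic. Thus (1) asks for accuracy only slightly better than $\alpha$.

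**Theorem 4.2.** Every class with $m=m(\mathcal C)<\infty$ has a $\rho$-replicable $(\alpha,\beta)$-agnostic learner with sample complexity
$$O\left(\frac{d^2}{\rho^2\alpha^2}+\frac{\log(1/\beta)}{\alpha^2}\right)+\widetilde O\left(\frac{d^2m}{\rho^2\alpha}\right).$$

## 5 A Matching Lower Bound

We now show that the leading term is optimal for every class. As noted in the introduction, the next bound is known up to logarithmic factors. We avoid those factors by applying isoperimetry directly to the learner's output probabilities, viewed as functions of the label biases.

**Lemma 5.1.** Let $\alpha\le1/200$ and $\rho,\beta\le1/32$. Every $\rho$-replicable $(\alpha,\beta)$-agnostic learner for $\mathcal C$ uses $\Omega(d^2/(\rho^2\alpha^2))$ samples.

Even without replicability, $\Omega(\log(1/\beta)/\alpha^2)$ samples are needed to decide the majority label of one shattered point. Combining these two bounds with Theorem 4.2 gives the characterization.

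**Theorem 5.2.** There is a universal constant $C_1$ for which the following holds. Let $\mathcal C$ be replicably learnable, let $\rho,\beta\le1/32$, and let $\alpha\le1/200$ satisfy $\alpha m\ln^{C_1}(m/(\alpha\rho))\le1$. Then the sample complexity of $\rho$-replicable $(\alpha,\beta)$-agnostic learning of $\mathcal C$ is
$$\Theta\left(\frac{d^2}{\rho^2\alpha^2}+\frac{\log(1/\beta)}{\alpha^2}\right).$$

## 6 Conclusion

At high accuracy, replicability replaces $d$ by $d^2/\rho^2$ in the agnostic sample complexity of every class for which it is achievable. The regime of moderate accuracy remains open. In particular, we do not know whether the factor $d^2$ in the last term of Theorem 4.2 can be removed.

## A Additional Preliminaries

### A.1 VC Classes

**Lemma A.1.**

(a) (Haussler, 1995) For every distribution on $\mathcal X$ and every $s\in(0,1]$, some subset of $\mathcal C$ of size at most $(30/s)^d$ is an $s$-cover of $\mathcal C$ in disagreement.

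(b) (Talagrand, 1994) With $O((d+\ln(1/\delta))/\alpha^2)$ samples, (E3) holds with probability at least $1-\delta$.

(c) For a fixed finite nonempty $\mathcal H$ and $\gamma\le1/2$, with $O((d\ln(1/\gamma)+\ln(|\mathcal H|/\delta))/\gamma)$ samples, (E2) holds with probability at least $1-\delta$.

Part (c) is the two-sided relative VC bound (Boucheron et al., 2005, Theorem 5.1) applied to the disagreement sets. By Sauer's lemma, these sets have at most $((2en/d)^d+|\mathcal H|)^2$ traces on $2n$ points.

### A.2 Concentration Bounds

**Lemma A.2 (Talagrand, 1996, Theorem 1.4).** Let $z_1,\dots,z_n$ be i.i.d., and let $\mathcal F$ be a countable family of functions with values in $[-3,3]$. Suppose that $\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_if(z_i)^2\le v$. Then, for a universal constant $C$, the variable $Y=\inf_{f\in\mathcal F}\frac1n\sum_if(z_i)$ satisfies
$$\Pr[|Y-\mathbb EY|\ge t]\le C\exp\big(-n\min\{t^2/v,\,t\}/C\big).$$

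Our domain is countable, so any family can be replaced by a countable, pointwise dense subfamily.

Call a random variable $X$ **$\tau$-stable on an event $G$** if there is a constant $\bar x$, its *center*, such that
$$\mathbb E\exp\big(\mathbf 1_G|X-\bar x|/\tau\big)\le2.$$
Stability passes to smaller events. Integrating the tail in Lemma A.2 shows that $Y$ is $O(\sqrt{v/n})$-stable on every event when $v\ge1/n$. For $\tau\le1$, Jensen's inequality gives
$$\mathbb E\big[\mathbf 1_G(e^{|X-\bar x|}-1)\big]\le2^\tau-1\le\tau.\tag{4}$$

The next lemma lets us avoid union bounds over the candidates.

**Lemma A.3.** Fix an event $G$. Stability below is on $G$, and all index sets are finite.

(a) Let $X_i$ be $\tau_i$-stable with values in a closed interval $I_i$. If $f$ is $1$-Lipschitz in each coordinate on $\prod_iI_i$, then $f((X_i)_i)$ is $(\sum_i\tau_i)$-stable.

(b) If every $X_i$ is $\tau$-stable and $\tau\le1$, then $\ln\sum_ie^{X_i}$ is $\tau$-stable with center $\ln\sum_ie^{\bar x_i}$.

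(c) Let $v_i>0$ and $\theta_i\in[0,1]$. Suppose that all $\ln v_i$ and $\theta_i$ are $\tau$-stable with $\tau\le1/2$, and that $\sum_iv_i\theta_i\ge\frac12\sum_iv_i$ on $G$. Let $\pi_i\propto v_i\theta_i$. Then some fixed distribution $\bar\pi$ satisfies $\mathbb E[\mathbf 1_Gd_{TV}(\pi,\bar\pi)]\le6\tau$.

*Proof.* (a) Projecting each center onto $I_i$ does not increase any deviation. Now use $|f(X)-f(\bar x)|\le\sum_i|X_i-\bar x_i|$ and the convexity of the exponential, with weights proportional to $\tau_i$.

(b) Let $\lambda_i\propto e^{\bar x_i}$ sum to one, and put $\Delta_i=X_i-\bar x_i$. The deviation from the stated center is $\Delta=\ln\sum_i\lambda_ie^{\Delta_i}$. By Jensen's inequality, $|\Delta|\le\ln\sum_i\lambda_ie^{|\Delta_i|}$. Since $1/\tau\ge1$, a second application gives $e^{|\Delta|/\tau}\le\sum_i\lambda_ie^{|\Delta_i|/\tau}$. Take expectations.

(c) Let $\ln\bar v_i$ and $\bar\theta_i\in[0,1]$ be the centers. Put $V_i=v_i/\sum_jv_j$ and $\bar V_i=\bar v_i/\sum_j\bar v_j$. By (a) and (b), $\ln V_i$ is $2\tau$-stable with center $\ln\bar V_i$. Hence (4) gives
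$$\mathbb E\Big[\mathbf 1_G\sum_i|V_i\theta_i-\bar V_i\bar\theta_i|\Big]\le\sum_i\bar V_i(2\tau+\tau)=3\tau.$$
For nonnegative vectors $u$ and $\bar u$, the total variation distance between their normalizations is at most $\|u-\bar u\|_1/\|u\|_1$. If $\bar u=0$, any distribution can serve as its normalization. Apply this to $u_i=V_i\theta_i$ and $\bar u_i=\bar V_i\bar\theta_i$, noting that $\|u\|_1\ge1/2$ on $G$. ∎

### A.3 Isoperimetry

**Lemma A.4 (see Ledoux, 2001, Chapter 2).** Let $\nu$ be the uniform distribution on $[-a,a]^d$, and let $I$ be the Gaussian isoperimetric function. Every Lipschitz $g:[-a,a]^d\to[0,1]$ satisfies
$$\int\|\nabla g\|_2\,d\nu\ge\frac1a\int_0^1I\big(\nu\{g>t\}\big)\,dt.$$
Moreover, $I(v)=\Omega\big(v\sqrt{\ln(1/v)}\big)$ for $0<v\le3/4$.

This is the co-area form of Gaussian isoperimetry, transferred to the cube by applying the Gaussian distribution function in each coordinate.

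## B Proofs from Section 3

### B.1 Proof of Lemma 3.2

Let $h\notin\mathcal H$ and $X=k\hat p(h)\sim\mathrm{Bin}(k,p(h))$. Then
$$\Pr[X>k/4]\le\frac4k\,\mathbb E\big[X\mathbf 1_{X>k/4}\big]=4p(h)\Pr\big[1+\mathrm{Bin}(k-1,p(h))>k/4\big]\le4p(h)e^{-\Omega(k)}.$$
These probabilities sum to at most $4Me^{-\Omega(k)}$. At most $2M$ hypotheses have $p(h)\ge1/2$, and each has $\hat p(h)<3/8$ with probability $e^{-\Omega(k)}$. So (E1) fails with probability at most $\rho$.

We have $\ln(1/\gamma)=O(\ell)$ and $\ln|\mathcal H|\le K$. By Lemma A.1(c), $O(\ell^3K^2/(\rho^2\alpha))$ samples make the failure probability of (E2) at most $\gamma\rho$. By Lemma A.1(b), (E3) fails with probability at most $\rho$. ∎

### B.2 Proof of Lemma 3.3

We use downward induction on $j$. The weight $w_{J+1}$ is at most $2$, and it is supported on the at most $4M$ hypotheses with $\hat p>1/4$. Its total is therefore at most $8M\le e^K$. Every concept is within empirical distance $3\gamma\le b_{J+1}$ of some $h$ with $p(h)\ge1/2$. By (E1), this $h$ has $w_{J+1}(h)=2(1-e^{-7K_*})\ge1$.

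Now let $j\le J$, and assume both claims for $j+1$.

*Local mass.* Fix $c\in\mathcal C$. Let $B=\{h:\mathrm{dis}_S(c,h)\le b_j\}$ and $W=\sum_{h\in B}\kappa_j(c,h)w_{j+1}(h)$. Since $b_{j+1}\le b_j/2$, the induction hypothesis gives $W\ge e^{-K_{j+1}}$. The hypotheses outside $B$ contribute at most $e^{-2K_{j+1}}e^{K_{j+1}}$ to $Z_j(c)$. Hence $Z_j(c)\le3W$.

By the triangle inequality, $\kappa_j(c,h)\kappa_j(h,h')\le\kappa_j(c,h')$. This implies $\kappa_j(c,h)Z_j(h)\le Z_j(c)$, and so
$$\sum_{h\in B}w_j(h)\ge\frac{3W}{Z_j(c)}\ge1.$$

*Total mass.* Let $s=db_j/K_{j+1}\le1$. Since $b_j\ge\alpha/(4\ell)$ and $K_{j+1}\le12\ell K$, equation (1) gives $s\ge3\gamma$. The support of $w_{j+1}$ lies in $\mathcal H$, so each of its elements is within empirical distance $s$ of $\mathcal C$. By Lemma A.1(a), the support splits into at most $(30/s)^d$ cells of empirical diameter at most $4s$.

Within a cell, $\kappa_j\ge e^{-8d}$. Each cell therefore has $w_j$-mass at most $3e^{8d}$. We also have $\ln(K_{j+1}/d)\le2^{j+1}$, which for $j=J$ follows from the choice of $J$, and $\ln(1/b_j)\le2^{j+1}$. Thus
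$$\ln\sum_hw_j(h)\le d\big(13+\ln(1/s)\big)\le d(13+4\cdot2^j)\le K_j.\qquad∎$$

### B.3 Proof of Lemma 3.4

Fix $g$, and let $c$ attain $Q_{j-1}(g)$. If $\mathrm{dis}_S(c,h)\le b_j$, then using $c$ in the definition of $Q_j(h)$ and applying the triangle inequality gives
$$q_j(g,h)\le(\mu_{j-1}+\mu_j)b_j\le a_j/2.$$
By Lemma 3.3, the weights in (2) sum to at least $e^{-2K_j}-e^{-4K_j}\ge2e^{-3K_j}$.

Inequality (3) holds for $j=1$ because $Q_0\equiv\mathrm{opt}_S$. Every possible transition has $q_j(g,h)<a_j$, and hence $Q_j(h)\le Q_{j-1}(g)+a_j$. Since $a_j=2a_{j+1}$, induction proves (3) and gives $Q_J(h_J)\le\mathrm{opt}_S+\alpha$.

Let $c$ attain $Q_J(h_J)$. As $\mu_J=1$, we have $\mathrm{err}_S(c)\le\mathrm{opt}_S+\alpha$ and $\mathrm{dis}_S(c,h_J)\le\alpha$. By (E3), $\mathrm{err}_{\mathcal D}(c)\le\mathrm{opt}_{\mathcal D}+3\alpha$. By (E2), $\mathrm{dis}_{\mathcal D}(c,h_J)\le3\alpha$. Adding the two bounds completes the proof. ∎

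### B.4 Proof of Lemma 3.5

On $E$, all weights vanish outside $\mathcal H$, so we restrict all sums to $\mathcal H$.

**Step 1: the weights.** Write $F=w_{J+1}$ and $w_j=FR_j$, where $R_j=\prod_{i=j}^J(3/Z_i)$ and $R_{J+1}=1$. Since $Z_i\ge e^{-K_{i+1}}$, we have $R_j\le e^{2K_*}$. Put $\sigma=2e^{-7K_*}$. Then
$$\sigma|\mathcal H|e^{2K_*}\le e^{-3K_*}.\tag{5}$$

Let
$$x(h)=\ln(F(h)+\sigma)=\ln2-7K_*\operatorname{clip}(3-8\hat p(h)).$$
By Lemma A.2 for a single function, $\hat p(h)$ is $O(1/\sqrt k)$-stable. Hence $x(h)$ is $O(K_*/\sqrt k)$-stable.

Next take $g,h\in\mathcal H$. If $\mathrm{dis}_{\mathcal D}(g,h)>3b_j$, then (E2) makes $\kappa_j(g,h)$ constant on $E$. Otherwise, $\mathrm{dis}_S(g,h)$ is $O(\sqrt{b_j/n})$-stable by Lemma A.2. In both cases, $\ln\kappa_j(g,h)$ is $O(K_{j+1}/\sqrt{b_jn})$-stable on $E$. So all the variables $x(h)$ and $\ln\kappa_j(g,h)$ are $\tau$-stable on $E$, where
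$$\tau=O\left(\frac{\ell K}{\sqrt k}+\frac{\ell^{3/2}K}{\sqrt{\alpha n}}\right)=O\left(\frac{\rho}{\ell^2\sqrt{C_0}}\right).$$

Suppose that every $\ln R_{j+1}(h)$ is $\tau_{j+1}$-stable on $E$. Initially $\tau_{J+1}=0$, meaning that the variables are constant. We can write
$$Z_j(g)=\sum_{h\in\mathcal H}\Big(\zeta+e^{y(h)}\big(e^{x(h)}-\sigma\big)\Big),$$
where $\zeta=e^{-K_{j+1}}/|\mathcal H|$ and $y(h)=\ln\kappa_j(g,h)+\ln R_{j+1}(h)$.

On the region $x\ge\ln\sigma$, $y\le2K_*$, inequality (5) gives $\sigma e^y\le\zeta$. On this region, both partial derivatives of $\ln(\zeta+e^y(e^x-\sigma))$ lie in $[0,1]$. By Lemma A.3(a) and (b), $\ln Z_j(g)$ is $(\tau_{j+1}+2\tau)$-stable. We may therefore take $\tau_j=2\tau_{j+1}+2\tau$.

This recursion gives $\tau_j\le2\ell\tau$ for all $j\ge1$. For large $C_0$ this is below $1$, as Lemma A.3(b) requires.

**Step 2: the scores.** Fix $j$ and a state $g$, where $g=h_0$ if $j=1$ and $g\in\mathcal H$ otherwise. Let $E_{j,g}$ be the intersection of $E$ with the event (3). Put $r=r_{j-1}$. We claim that, for each $h\in\mathcal H$,
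$$\min\{q_j(g,h),a_j\}\ \text{ is }\ O\big(\sqrt{r/n}\big)\text{-stable on }E_{j,g}.\tag{6}$$
We may assume that $E_{j,g}$ is nonempty. Let $\mathcal C_g=\{c\in\mathcal C:\mathrm{dis}_{\mathcal D}(c,g)\le3r\}$. This class does not depend on the data. Two facts hold on $E_{j,g}$:

- Every minimizer in $Q_{j-1}(g)$ lies in $\mathcal C_g$.
- If $q_j(g,h)\le a_j$, then $\mathrm{dis}_{\mathcal D}(g,h)\le3r$, and every minimizer in $Q_j(h)$ lies in $\mathcal C_g$.

Both are trivial for $j=1$, since $r=1$. Let $j\ge2$, so that $\mu_{j-1}=\alpha/r$. By (3), a minimizer $c$ in $Q_{j-1}(g)$ has $\mathrm{dis}_S(c,g)\le r$. If $q_j(g,h)\le a_j$, then a minimizer $c$ in $Q_j(h)$ has
$$\mu_{j-1}\mathrm{dis}_S(g,h)+\mu_j\mathrm{dis}_S(c,h)\le\alpha,$$
and hence $\mathrm{dis}_S(g,h)+\mathrm{dis}_S(c,h)\le r$. Both facts now follow from (E2).

If $\mathrm{dis}_{\mathcal D}(g,h)>3r$, the variable in (6) equals $a_j$ on $E_{j,g}$. Otherwise it equals $\min\{Y_1-Y_2,a_j\}$ there, where
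$$Y_1=\min_{c\in\mathcal C_g}\{\mathrm{err}_S(c)-\mathrm{err}_S(g)+\mu_j\mathrm{dis}_S(c,h)+\mu_{j-1}\mathrm{dis}_S(g,h)\},$$
$$Y_2=\min_{c\in\mathcal C_g}\{\mathrm{err}_S(c)-\mathrm{err}_S(g)+\mu_{j-1}\mathrm{dis}_S(c,g)\}.$$
Indeed, $Y_1-Y_2\ge q_j(g,h)$ on $E_{j,g}$, with equality when $q_j(g,h)\le a_j$.

Each $Y_i$ is an infimum of empirical means. The functions being averaged are bounded by $3$ and vanish wherever $c$, $g$ and $h$ agree. Their empirical second moments are thus at most $9(\mathrm{dis}_S(c,g)+\mathrm{dis}_S(g,h))$. Under (E2), this is $O(r)$ uniformly over $\mathcal C_g$. Since (E2) fails with probability at most $\gamma\le r$, Lemma A.2 applies with $v=O(r)$. This proves (6).

**Step 3: one transition.** Let $t(h)=4K_j\operatorname{clip}(q_j(g,h)/a_j)$. The weight of $h$ in (2) is $v(h)\theta(h)$, where
$$v(h)=e^{x(h)}R_j(h)e^{-t(h)},\qquad\theta(h)=\big(1-\sigma e^{-x(h)}\big)\big(1-e^{t(h)-4K_j}\big).$$
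On the region $x\ge\ln\sigma$, $t\le4K_j$, the function $\theta$ takes values in $[0,1]$ and is $1$-Lipschitz in each argument. By Steps 1 and 2, both $\ln v(h)$ and $\theta(h)$ are $\xi_j$-stable on $E_{j,g}$, where
$$\xi_j=O\left(\ell\tau+\frac{d\,4^j}{\alpha}\sqrt{\frac{r_{j-1}}n}\right).$$
We have $J\le\ell$ and $\sum_{j=1}^J4^j\sqrt{r_{j-1}}=O(1+\ell^2\sqrt\alpha)$. For large $C_0$, it follows that
$$\sum_{j=1}^J\xi_j=O\left(\ell^2\tau+\frac d{\alpha\sqrt n}+\frac{d\ell^2}{\sqrt{\alpha n}}\right)\le\frac\rho6.$$
On $E$, inequality (5) and Lemmas 3.3 and 3.4 give
$$\sum_hv(h)(1-\theta(h))=\sum_h\Big(\sigma R_j(h)e^{-t(h)}+w_j(h)e^{-4K_j}\Big)\le2e^{-3K_j}\le\sum_hv(h)\theta(h).$$
So Lemma A.3(c) provides a data-independent distribution $\bar\pi_j(\cdot\mid g)$ on $\mathcal H$ with
$$\mathbb E\Big[\mathbf 1_{E_{j,g}}\,d_{TV}\big(\pi_j(\cdot\mid g),\bar\pi_j(\cdot\mid g)\big)\Big]\le6\xi_j.$$

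**Step 4: the chain.** Let $\bar h_0=h_0,\bar h_1,\dots,\bar h_J$ follow the transitions $\bar\pi_j$, and let $\bar P$ be the law of $\bar h_J$. Given data in $E$, couple the two chains maximally at each step until they differ.

By Lemma 3.4, the probability that they agree through time $j-1$ and are then at $g$ is at most $\Pr[\bar h_{j-1}=g]\,\mathbf 1_{E_{j,g}}$. The first factor does not depend on the data. Summing over the time of the first disagreement gives
$$\mathbb E\,d_{TV}(P,\bar P)\le\Pr[E^c]+\sum_{j=1}^J\sum_g\Pr[\bar h_{j-1}=g]\cdot6\xi_j\le4\rho.\qquad∎$$

### B.5 Proof of Theorem 3.6

The sampler's seed satisfies Definition 3.1 with probability at least $1-\rho$. For such a seed, let $P$ and $P'$ be the distributions computed by two runs. Lemma 3.5 and the triangle inequality give $\mathbb E\,d_{TV}(P,P')\le8\rho$, even when the runs share their auxiliary coins. By Lemma 2.4, Algorithm 1 is $17\rho$-replicable. By Lemmas 3.2 and 3.4, its output $h$ has error at most $\mathrm{opt}_{\mathcal D}+6\alpha$ with probability at least $1-4\rho$.

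Now draw a fresh sample $V$ of size $O((d+\ln(1/(\beta\rho)))/\alpha^2)$. Return $h$ if $\mathrm{err}_V(h)\le\mathrm{opt}_V+8\alpha$. Otherwise return a concept that minimizes $\mathrm{err}_V$.

With probability at least $1-\min\{\beta,\rho\}$, the sample $V$ estimates all errors in $\mathcal C\cup\{h\}$ within $\alpha$. In that case the final output has excess error at most $10\alpha$, and it equals $h$ whenever $h$ has excess error at most $6\alpha$. The learner is therefore $O(\rho)$-replicable. It uses $kN+n+|V|$ samples, which is within the stated bound.

For a finite class, use the sampler that returns $\mathcal C$. Then $K=O(\log|\mathcal C|)$, and every output lies in $\mathcal C$. Rescale $\alpha$ and $\rho$ by constants. ∎

## C Proofs from Section 4

### C.1 Proof of Lemma 4.1

Let $\mathsf A$ be the learner in Definition 2.3. Fix a distribution labeled by a concept. Call a seed *good* for this distribution if, with that seed, $\mathsf A$ outputs one particular hypothesis of error at most $1/4$ with probability at least $1/2$.

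At least half of the seeds are good. Indeed, by Markov's inequality, outside a set of seeds of measure at most $1/4+1/4$, two runs agree with probability at least $1/2$ and one run fails with probability less than $1/2$. For such a seed, the most likely output has probability at least $1/2$, so it must be accurate.

Set $\gamma_1=\gamma/7$ and
$$T=\lceil8\ln(2/\gamma_1)\rceil,\qquad B=\lceil4\ln(4T)\rceil,\qquad R=\big\lceil\log_2\big(T(30/\gamma_1)^d/\delta\big)\big\rceil.$$
Define $\Phi_t(e)=\Pr[e+\mathrm{Bin}(T-t,1/4)\ge T/2]$. Given a concept $c$ and hypotheses $f_1,f_2,\dots$, let $e_t(x)$ count the indices $i\le t$ with $f_i(x)\ne c(x)$. The weight of $x$ in round $t$ is
$$\omega_t(x)=\Phi_t(e_{t-1}(x)+1)-\Phi_t(e_{t-1}(x))\in[0,1].$$
Since $\Phi_{t-1}(e)=\frac34\Phi_t(e)+\frac14\Phi_t(e+1)$, we have
$$\Phi_t(e_t(x))-\Phi_{t-1}(e_{t-1}(x))=\omega_t(x)\big(\mathbf 1[f_t(x)\ne c(x)]-\tfrac14\big).\tag{7}$$

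**The sampler.** Its seed consists of $R$ independent seeds of $\mathsf A$ for each of the $T$ rounds. Its block contains $B$ chunks per round, each with $\lceil16mT/\gamma_1\rceil$ points. The block also contains a validation set $V$ of $O(d\ln(1/\gamma_1)/\gamma_1)$ points. The auxiliary coins give each point an independent uniform mark in $[0,1]$.

Enumerate all labelings of the block by $\mathcal C$. For each labeling, enumerate all ways of choosing one of the following options in each round $t$:

- Set $f_t\equiv0$.
- Choose one seed and one chunk of that round. Accept each point $x$ of the chunk whose mark is at most $\omega_t(x)$. Let $f_t$ be the output of $\mathsf A$ on the first $m$ accepted points with their labels. If fewer are accepted, set $f_t\equiv0$.

Each sequence of choices produces the majority vote $h$ of $f_1,\dots,f_T$, with ties broken in a fixed way. Keep $h$ if $\min_{c\in\mathcal C}\mathrm{dis}_V(c,h)\le3\gamma_1$.

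For a fixed seed, the possible outputs form a countable set. By Sauer's lemma, a list has at most $M=(N+1)^d(RB+1)^T$ elements. Using $d=O(m)$, we obtain $N=O(mz^3/\gamma)$ and $\ln M=O(dz^2)$.

**Condition 2.** Fix the seed and a hypothesis $h$. By Lemma A.1(c), with probability at least $0.9$, the set $V$ satisfies the inequalities of (E2) on $\mathcal C\cup\{h\}$ with additive term $\gamma_1$. If $p(h)\ge1/8$, then with positive probability these inequalities hold and $h$ is kept. Hence $h$ is within $7\gamma_1=\gamma$ of a concept.

**Condition 1.** Fix a $\gamma_1$-cover of $\mathcal C$ under $\mathcal D$ as in Lemma A.1(a). For each $c$ in the cover, we define a sequence $f_1,\dots,f_T$ that depends on the seed but not on the block.

If $\mathbb E\,\omega_t\le\gamma_1/(2T)$, set $f_t\equiv0$. Otherwise, let $\mathcal D_t$ be the marginal of $\mathcal D$ reweighted by $\omega_t$ and labeled by $c$. Take the first seed of round $t$ that is good for $\mathcal D_t$, and let $f_t$ be its frequent accurate output.

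The distribution $\mathcal D_t$ depends only on the seeds of earlier rounds. So a good seed exists except with probability $2^{-R}$. By a union bound, all the sequences are defined with probability at least $1-\delta$. Fix a seed for which they are.

By (7), the expected potential increases by at most $\gamma_1/(2T)$ per round. Thus the majority vote $h_c$ of the sequence satisfies
$$\mathrm{dis}_{\mathcal D}(c,h_c)\le\mathbb E\,\Phi_T(e_T(x))\le\Phi_0(0)+\gamma_1/2\le e^{-T/8}+\gamma_1/2\le\gamma_1.$$

Consider a round with $\mathbb E\,\omega_t>\gamma_1/(2T)$. A chunk has at least $8m$ accepted points in expectation. By Chebyshev's inequality, it has at least $m$ with probability at least $1/2$. Given this, its first $m$ accepted points are i.i.d. from $\mathcal D_t$. So each chunk reproduces $f_t$ with probability at least $1/4$, and all $B$ chunks fail with probability at most $1/(4T)$.

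The enumeration therefore produces $h_c$ with probability at least $3/4$. Also, $h_c$ passes validation with probability at least $0.9$. Hence $p(h_c)\ge1/2$. Every concept is within $2\gamma_1\le\gamma$ of some $h_c$, which proves Condition 1. ∎

### C.2 Proof of Theorem 4.2

Let $y=y_0+\ln(m/(\alpha\rho))$ for a large universal constant $y_0$. Apply Lemma 4.1 with accuracy $\gamma'=\alpha/y^5$ and $\delta=\rho$. Then $z\le6y$. It follows that $K=O(dy^2)$ and $\ell=O(y)$, with constants that do not depend on $y_0$.

The accuracy required by (1) is thus $\Omega(\alpha/y^4)$, which is at least $\gamma'$ when $y_0$ is large. So Theorem 3.6 applies, with $N=O(my^8/\alpha)$. Its last term is $\widetilde O(d^2m/(\rho^2\alpha))$. Rescaling $\alpha$ and $\rho$ completes the proof. ∎

## D Proof of Lemma 5.1

Let $x_1,\dots,x_d$ be shattered by $\mathcal C$, and put $a=100\alpha\le1/2$. For $\theta\in[-a,a]^d$, let $\mathcal D_\theta$ be uniform on these points, with $\Pr[y=1\mid x_i]=(1+\theta_i)/2$. Let $\nu$ be the uniform distribution of $\theta$.

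Represent a hypothesis by its signs $s_i=2h(x_i)-1$. Its excess error is $\frac1d\sum_i(-s_i\theta_i)_+$. Since $\mathbb E_\nu e^{-10(-s_i\theta_i)_+/a}\le0.55$, Markov's inequality gives, for every $s$,
$$\nu\{\theta:\ s\text{ has excess error at most }\alpha\}\le(0.55\,e^{0.1})^d\le(5/8)^d.\tag{8}$$

Suppose the learner uses $n$ samples, and fix its seed $r$. Let $p_s(\theta)$ be the probability that its output has signs $s$. This is a polynomial in $\theta$. Define
$$U=\{\theta:\max_sp_s(\theta)<3/4\},$$
$$B=\{\theta:\text{some }s\text{ with }p_s(\theta)>1/2\text{ has excess error above }\alpha\}.$$
On $U$, two runs disagree with probability at least $1/4$. On $B$, a run fails with probability at least $1/2$. Hence
$$\mathbb E_r\,\nu(U)\le4\rho,\qquad\mathbb E_r\,\nu(B)\le2\beta.\tag{9}$$
Let $g_s=\operatorname{clip}(4p_s-2)$. The sets $\{g_s>0\}=\{p_s>1/2\}$ are disjoint. We bound $\sum_s\int\|\nabla g_s\|_2\,d\nu$ from both sides.

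**Upper bound.** For a unit vector $u$, consider the derivative in direction $u$ of the log-likelihood of one example. It has mean zero and variance
$$\sum_i\frac{u_i^2}{d(1-\theta_i^2)}\le\frac4{3d}.$$
By the Cauchy–Schwarz inequality, $|\partial_up_s|\le\sqrt{p_s(1-p_s)}\sqrt{4n/(3d)}\le\sqrt{n/d}$. Moreover, $\nabla g_s$ vanishes almost everywhere outside $\{1/2<p_s<3/4\}$, which is a subset of $U$. Therefore
$$\sum_s\int\|\nabla g_s\|_2\,d\nu\le4\sqrt{n/d}\ \nu(U).\tag{10}$$

**Lower bound.** Call $s$ *small* if $\nu\{g_s>0\}\le(3/4)^d$. If $s$ is not small, then (8) shows that at least one sixth of $\{g_s>0\}$ lies in $B$. Outside $U$, some $g_s$ equals $1$. Consequently,
$$\sum_{s\text{ small}}\nu\{g_s=1\}\ge1-\nu(U)-6\nu(B).$$
For small $s$ and $t\in(0,1)$, the measure of $\{g_s>t\}$ lies between $\nu\{g_s=1\}$ and $(3/4)^d$. By Lemma A.4, there is a universal constant $c_0>0$ such that
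$$\sum_s\int\|\nabla g_s\|_2\,d\nu\ge\frac{c_0\sqrt d}{a}\big(1-\nu(U)-6\nu(B)\big).\tag{11}$$

Combine (10) and (11), average over $r$, and apply (9). This gives
$$16\rho\sqrt{n/d}\ge\frac{c_0\sqrt d}{a}(1-4\rho-12\beta)\ge\frac{c_0\sqrt d}{2a}.$$
Since $a=100\alpha$, we conclude that $n=\Omega(d^2/(\rho^2\alpha^2))$. ∎
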